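# Convex Optimization and Locally Optimal Risk Bounds, Class by Class

Claude

*Autonomous unpublished manuscript*

Risk bounds for classifiers that minimize a convex surrogate loss are usually stated in terms of a local complexity of the function class. This complexity can be polynomially larger than the minimax risk, so one might hope that a cleverer use of convex optimization would do better. We determine how much can be gained, for every bounded, symmetric, convex class on a fixed design. We consider all procedures that access the class only by solving $T$ convex programs over it. Optimality is local: a procedure must also work on slight enlargements of the class that have comparable complexity, obtained by adding one function and perturbations of empirical norm at most $n^{-1/2}$. Our upper and lower bounds match up to factors logarithmic in $n$ and $T$.

For the quadratic, truncated quadratic, logistic and exponential losses, the optimal excess surrogate risk on every design is the fixed point of the local Gaussian complexity. On the least favorable design, the optimal excess 0–1 risk is its square root. When the class contains the regression function, we find the optimal excess 0–1 risk on every design. It is the value of a convex program over covariance matrices, it is attained by a new minimum contrast estimator, and it can be polynomially smaller than the risk of empirical minimization. Low-noise conditions are not treated.

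KEY WORDS: Boosting; Convex optimization; Gaussian width; $K$-convexity; Minimum contrast estimation; Oracle complexity.

## 1. INTRODUCTION

Boosting, kernel methods and constrained logistic regression all fit a discriminant function by optimizing over a convex class. Bartlett, Jordan, and McAuliffe (2006), hereafter BJM, asked what this reliance on convexity costs statistically, and they bounded the cost in two steps. For a strictly convex loss $\phi$, their theorem 4 controls the excess $\phi$-risk of the empirical minimizer by the fixed point of a localized empirical process. Their theorem 1, which extends work of Zhang (2004), converts this into a bound on the excess 0–1 risk through the $\psi$-transform. For the usual smooth losses, the second step amounts to taking a square root.

Minimax theory does not supply a matching lower bound. The minimax risk is governed by metric entropy (Yang and Barron 1999), and it can be polynomially smaller than the fixed point. Birgé and Massart (1993) showed that empirical minimization can really be suboptimal. Sharp descriptions of the risk of that estimator were given by Bartlett and Mendelson (2006) and Chatterjee (2014), and for penalized least squares by Bellec (2017).

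A convex solver can be used in many other ways, however. One can change the loss, reweight or perturb the data, refit on subsets (Hanneke and Yang 2019), sample from a log-concave posterior, or combine the solutions of many programs. What is known about such alternatives mostly concerns particular models. Chandrasekaran and Jordan (2013) analyzed hierarchies of convex relaxations. Celentano and Montanari (2022) proved lower bounds for convex penalties in regression with Gaussian design. Closest to our question, Neykov (2025) gave efficient near-minimax estimators for certain type-2 bodies. He also constructed a convex body for which efficient minimax estimation would contradict a low-degree conjecture. We know of no earlier result that takes an arbitrary symmetric convex class and identifies what convex optimization can achieve near it.

We give such a result. A *convex method* may solve $T$ adaptively chosen convex programs over the class, and may compute without limit between them. No lower bound beyond the minimax risk can hold for one class in isolation, because a method could have that class built in. As in local minimax theory, we therefore ask the method to work also on slight enlargements of the class. These have nearly the same metric entropy, and we keep their complexity within a factor of three.

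Consider a symmetric convex class of $[-1,1]$-valued functions on $n$ fixed design points, containing the minimizer of the $\phi$-risk. In this local sense, and up to logarithms of $n$ and $T$, we prove the following.

1. For the four losses in table 1 of BJM, the fixed point of the local Gaussian complexity is the optimal excess $\phi$-risk of convex methods. This holds for every class and every design.
2. For the same losses and every class, the square root of the fixed point is the optimal excess 0–1 risk on the least favorable design.
3. On other designs, the two-step bound can be polynomially suboptimal, and so can the empirical minimizer itself. For classes that contain the regression function, we identify the optimal excess 0–1 risk on every design, under every test distribution whose support is the design. One convex method attains it for all classes with polynomially many programs.

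The lower bounds rest on one observation. Suppose that the target is drawn from a prior whose *posterior mean* lies in the class, although the target itself may lie far outside. A direction computed from the data sees the posterior mean plus a small fluctuation. After a slight thickening of the class, such a direction is very unlikely to separate the target from it. The target can then be added to the class without changing the solution of any program that the method poses. Pisier's $K$-convexity inequality produces a Gaussian prior of this kind from the Gaussian width of any symmetric class.

Several ingredients have precedents. Hiding a point behind a convex body is a standard device in oracle complexity (Brieden et al. 2001). Our use of $K$-convexity follows Figiel and Tomczak-Jaegermann (1979). Matching Gaussian priors to estimators by convex duality is familiar from the theory of linear estimation (Donoho, Liu, and MacGibbon 1990; Juditsky and Nemirovski 2018).

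Section 2 sets out the model. Section 3 treats the $\phi$-risk and states the main lemmas. Section 4 treats the 0–1 risk and gives examples, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. CLASSES AND CONVEX METHODS

### 2.1 Setup

Fix design points $x_1,\dots,x_n$, and identify a function with its vector of values, so that the index $i$ serves as the covariate. Write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $Q=[-1,1]^n$. A *class* is a nonempty compact convex set $K\subseteq Q$ with $K=-K$. Absolute convex hulls of base classifiers and suitably scaled balls of reproducing kernel Hilbert spaces are examples.

Throughout, $\phi(\alpha)$ is one of
$$(1-\alpha)^2,\qquad (\max\{0,1-\alpha\})^2,\qquad \ln(1+e^{-2\alpha}),\qquad e^{-\alpha}.$$
The associated *link* is $\sigma(u)=u$ for the first two losses and $\sigma(u)=\tanh u$ for the last two. The labels $Y_i\in\{\pm1\}$ are independent, with $\mathbf EY_i=\sigma(\theta_i)$ for an unknown *target* $\theta$ in the class.

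The $\phi$-risk of $f\in\mathbb R^n$ is $R_\phi(f)=n^{-1}\sum_i\mathbf E\phi(Y_if_i)$. The target is a stationary point of $R_\phi$, so it attains the minimum $R_\phi^*$. On $[-1,1]$, $\phi''$ lies between two positive constants. Hence
$$c\,|f-\theta|^2/n\le R_\phi(f)-R_\phi^*\le C\,|f-\theta|^2/n\qquad(f\in Q).\tag{1}$$
By convexity, clipping $f$ to $Q$ does not increase its $\phi$-risk. Here and below, $c$ and $C$ are positive absolute constants, and $n$ is assumed to exceed an absolute constant.

Let $w_1,\dots,w_n$ be positive test probabilities, equal to $1/n$ except in Section 4.2 and Lemma 2. The excess 0–1 risk is
$$R(f)-R^*=\sum_iw_i|\sigma(\theta_i)|\,\mathbb 1[\operatorname{sign}f_i\ne\operatorname{sign}\theta_i]\le\sum_iw_i|f_i-\theta_i|.\tag{2}$$

For a compact symmetric convex set $K$, let $\|x\|_K$ be its gauge and $\|t\|_K^*=\max_{f\in K}t\cdot f$ its support function. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ denote the operator, Frobenius and trace norms, and $\langle N,A\rangle=\operatorname{tr}N^\top A$. The vector $g$ is standard Gaussian in $\mathbb R^n$. All procedures and selections are taken to be measurable.

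We use two standard consequences of Jensen's inequality (see Ledoux and Talagrand 1991, chaps. 3 and 4). Let $\Phi\ge0$ be convex.

**(G)** If $Z_1,Z_2$ are centered Gaussian vectors with $\operatorname{Cov}Z_1\preceq\operatorname{Cov}Z_2$, then $\mathbf E\Phi(Z_1)\le\mathbf E\Phi(Z_2)$.

**(S)** If $\xi$ has independent centered coordinates, each confined to an interval of length $b$, then $\mathbf E\Phi(\xi)\le\mathbf E\Phi(b\sqrt{\pi/2}\,g)$.

### 2.2 Convex Methods and Slight Enlargements

*Definition 1.* An *oracle* for a class $K$ is a rule that, given any convex function $\Phi:\mathbb R^n\to\mathbb R$, returns a minimizer of $\Phi$ over $K$. A *convex method with $T$ calls* is a randomized procedure that sees the labels, makes at most $T\ge 1$ adaptive calls to an oracle, and outputs some $\hat f\in\mathbb R^n$.

The objectives can depend on the labels in any way, and the output need not belong to the class. Empirical minimization with any convex loss and nonnegative weights takes one call. So does a projection, a membership test, or the selection of a base classifier in boosting. Our upper bounds hold for every oracle. Our lower bounds use exact oracles, with a suitable rule for breaking ties.

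*Definition 2.* A class $K'$ is a *slight enlargement* of $K$ if, for some $v\in Q$,
$$K\subseteq K'\subseteq K+B+[-v,v].$$

Elements of $B$ have empirical $L_2$ norm at most $n^{-1/2}$. If $\mathcal N(K,\delta)$ denotes the Euclidean covering number, then
$$\mathcal N(K',\delta+2)\le\lceil\sqrt n\,\rceil\,\mathcal N(K,\delta).$$
A statistician who knows $K'$ can therefore run least squares over a net and obtain the standard bound
$$\mathbf ER_\phi(\hat f)-R_\phi^*\le\frac Cn\Big(\inf_{\delta>0}\{\delta^2+\log\mathcal N(K,\delta)\}+\log n\Big).\tag{3}$$
Apart from the last term, this is the usual entropy bound for $K$ itself.

## 3. THE OPTIMAL EXCESS $\phi$-RISK

Define the local Gaussian complexity and its critical radius by
$$\omega_K(r)=\mathbf E\|g\|_{K\cap rB}^*,\qquad r(K)=\min\{r\ge1:\omega_K(r)\le r^2\}.$$
The function $\omega_K$ is continuous, and $\omega_K(r)/r$ is nonincreasing. Thus $\omega_K(r)\le r\cdot r(K)$ for $r\ge r(K)$, and $\omega_K(r(K))=r(K)^2$ whenever $r(K)>1$. The number $r(K)^2/n$ is the fixed-design Gaussian form of the local Rademacher fixed point used by BJM and by Bartlett, Bousquet, and Mendelson (2005).

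**Theorem 1.** Let $K$ be any class, and let $\phi$ be one of the four losses above.

1. For every target in $K$, the minimizer $\hat f$ of the empirical $\phi$-risk over $K$ satisfies
$$\mathbf ER_\phi(\hat f)-R_\phi^*\le C\,\frac{r(K)^2}{n}.$$
2. For every convex method with $T$ calls, even one designed for $K$, there are a slight enlargement $K'$ with $r(K')\le3r(K)$, an oracle for $K'$, and a target in $K'$ such that
$$\mathbf ER_\phi(\hat f)-R_\phi^*\ge\frac{c}{\log n\,\log(nT)}\cdot\frac{r(K)^2}{n}.$$

Part 1 is the known upper bound, and we include its short proof for completeness. Part 2 is the converse. Because $r(K')\le3r(K)$, the upper bound remains valid on $K'$ with a different constant. Thus $\exp(n^{o(1)})$ convex programs cannot improve on a single one by a power of $n$.

The proof uses three lemmas. The first concerns the set of matrices
$$\mathcal A(K)=\{\mathbf E f(g)g^\top:\ f:\mathbb R^n\to K\text{ measurable}\}.$$

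**Lemma 1.** For every class $K$:

1. $\mathcal A(K)$ is compact and convex, and $\max_{A\in\mathcal A(K)}\langle N,A\rangle=\mathbf E\|Ng\|_K^*$ for every matrix $N$.
2. If $A\in\mathcal A(K)$ and $\|U\|_{\rm op}\le1$, then $AU\in\mathcal A(K)$. Consequently, $\|N^\top A\|_{\rm tr}\le\mathbf E\|Ng\|_K^*$.
3. If $A\in\mathcal A(K)$, then $\mathbf E\|Ag\|_K\le L$, where $L=C\log n\ge1$.

The next lemma is the source of all our lower bounds. It says that a Gaussian target with covariance proportional to $\Gamma$ is hidden from convex methods if $\Gamma g$ typically lies in the thickened class. The target itself is proportional to $\Gamma^{1/2}g$, which can be much larger.

**Lemma 2.** Let $K$ be a class, let $D\subseteq B$ be compact, convex and symmetric, and let $\Gamma$ be a symmetric matrix with
$$0\preceq\Gamma\preceq I,\qquad\Gamma^{1/2}B\subseteq D,\qquad\mathbf E\|\Gamma g\|_{K+D}\le1.\tag{4}$$
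For $\theta\in Q$, define the slight enlargement
$$K_\theta=\operatorname{conv}\big(((K+D)\cap Q)\cup\{\theta,-\theta\}\big).$$
Fix a matrix $W$ and a convex method with $T$ calls. For each of the inequalities
$$\mathbf ER_\phi(\hat f)-R_\phi^*\ge\frac{c\operatorname{tr}\Gamma}{n\log(nT)}-\frac{C}{(nT)^3},\tag{5}$$
$$\mathbf ER(\hat f)-R^*\ge\frac{c\sum_iw_i\sqrt{\Gamma_{ii}}}{\sqrt{\log(nT)}}-\frac{C}{(nT)^3},\tag{6}$$
there are a target $\theta\in Q$ with $|W\theta|\le\|W\Gamma^{1/2}\|_F$ and an oracle for $K_\theta$ under which that inequality holds.

The last lemma obtains a suitable covariance from the local complexity. Let $\mathbf 1$ be the vector of ones.

**Lemma 3.** Call a symmetric matrix $\Gamma_0$ *admissible* for $K$ if $0\preceq\Gamma_0\preceq I$ and $\Gamma_0\in\mathcal A(K)\cup\{\mathbf 1\mathbf 1^\top/n\}$.

1. Some admissible $\Gamma_0$ has $\frac34r(K)^2\le\operatorname{tr}\Gamma_0\le r(K)^2$.
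2. Suppose that $\Gamma_0$ is admissible, $r\ge r(K)$, and $\operatorname{tr}\Gamma_0\le r^2$. Then $\Gamma=\Gamma_0/L$ and $D=\Gamma_0^{1/2}B$ satisfy (4), and $r(K_\theta)\le3r$ whenever $|\theta|\le r$.

*Proof of Theorem 1.* For part 1, put $r=r(K)$ and $x=\hat f-\theta\in2K$. The variables $\xi_i=-Y_i\phi'(Y_i\theta_i)$ are independent, centered and bounded. Strong convexity of the empirical risk gives $c|x|^2\le\xi\cdot x$. If $|x|\ge2r$, then $rx/|x|\in K\cap rB$. In all cases, therefore,
$$|x|\le2r+\|\xi\|_{K\cap rB}^*/(cr).$$
By (S) and the Gaussian Poincaré inequality,
$$\mathbf E\big(\|\xi\|_{K\cap rB}^*\big)^2\le C\big(\omega_K(r)^2+r^2\big)\le Cr^4.$$
Hence $\mathbf E|x|^2\le Cr^2$, and (1) finishes the proof.

For part 2, take $\Gamma_0$ from Lemma 3, part 1. Apply Lemma 2 with $\Gamma=\Gamma_0/L$, $D=\Gamma_0^{1/2}B$ and $W=I$. The resulting target has $|\theta|^2\le\operatorname{tr}\Gamma\le r^2$, so $K'=K_\theta$ has $r(K')\le3r$. The first term in (5) is at least $cr^2/(n\log n\log(nT))$. Because $r\ge1$, it absorbs the second term. ∎

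## 4. THE OPTIMAL EXCESS RISK

### 4.1 The Least Favorable Design

Let $\mathcal F$ be a symmetric convex set of functions from $\mathcal X$ to $[-1,1]$. For a design $\mathbf x\in\mathcal X^n$, with repetitions allowed, let $K_{\mathbf x}$ be the closure of the restriction of $\mathcal F$ to $\mathbf x$. Put $r_n(\mathcal F)=\sup_{\mathbf x}r(K_{\mathbf x})$, which is at most $\sqrt n$.

BJM showed that the $\psi$-transform is the best inequality relating the two risks of a single function. The next theorem shows that the resulting rate cannot be improved by changing the procedure either, whatever the class.

**Theorem 2.** Let $\mathcal F$ be as above, and let $\phi$ be one of the four losses.

1. On every design, and for every target in $K_{\mathbf x}$, empirical $\phi$-risk minimization satisfies $\mathbf ER(\hat f)-R^*\le Cr_n(\mathcal F)/\sqrt n$.
2. There is a design $\mathbf x$ with the following property. For every convex method with $T$ calls, there are a slight enlargement $K'$ of $K_{\mathbf x}$ with $r(K')\le3r_n(\mathcal F)$, an oracle for $K'$, and a target in $K'$ such that
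$$\mathbf ER(\hat f)-R^*\ge\frac{c}{\log n\sqrt{\log(nT)}}\cdot\frac{r_n(\mathcal F)}{\sqrt n}.$$

*Proof.* Part 1 follows from Theorem 1, (1), (2) and the Cauchy–Schwarz inequality.

For part 2, start with a design whose class $K$ has $r=r(K)\ge r_n(\mathcal F)/2$, and take $\Gamma_0$ from Lemma 3, part 1. We construct a design $\mathbf x$ and a matrix $\Gamma_1$, admissible for $K_{\mathbf x}$, such that
$$\operatorname{tr}\Gamma_1\le r^2,\qquad\min_i(\Gamma_1)_{ii}\ge\frac{cr^2}{n\log n}.\tag{7}$$
If $\Gamma_0=\mathbf 1\mathbf 1^\top/n$, then $r^2\le4/3$, and we keep the design and the matrix.

Otherwise $\Gamma_0\in\mathcal A(K)$. Diagonal entries below $1/(4n)$ contribute at most $r^2/4$ to its trace. The other entries fall into $O(\log n)$ dyadic ranges. So there are $a>0$ and a set of $m$ indices with $(\Gamma_0)_{ii}\in[a,2a]$ and $ma\ge cr^2/\log n$.

Let $k=\lfloor n/m\rfloor$. Form $\mathbf x$ by repeating each of these $m$ points $k$ or $k+1$ times. Then $K_{\mathbf x}=SK$, where each row of the $n\times n$ matrix $S$ selects one coordinate, and $\|S\|_{\rm op}^2\le2k$. Put
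$$\Gamma_1=S\Gamma_0S^\top/(2k).$$
We have $0\preceq\Gamma_1\preceq I$. By Lemma 1, part 2, $\Gamma_1\in S\mathcal A(K)\subseteq\mathcal A(K_{\mathbf x})$. Its trace is at most $\operatorname{tr}\Gamma_0$, and its diagonal entries are at least $a/(2k)\ge ma/(2n)$. This proves (7).

Now apply Lemma 3, part 2, with radius $r_n(\mathcal F)$, and then (6) with $W=I$. ∎

### 4.2 Arbitrary Designs

On a given design, the $\phi$-risk and the 0–1 risk can be dominated by different coordinates, so $r(K)$ no longer determines the answer. In this subsection $\sigma(u)=u$, so the class contains the regression function. The positive test probabilities $w_i$ are arbitrary and known.

Define a compact convex set of covariance matrices, and a functional on it, by
$$\mathcal C(K)=\{\Gamma=\Gamma^\top:\ 0\preceq\Gamma\preceq I,\ \ \|\Gamma-A\|_{\rm tr}\le1\text{ for some }A\in\mathcal A(K)\},$$
$$V(K)=\max_{\Gamma\in\mathcal C(K)}\sum_iw_i\sqrt{\Gamma_{ii}}.$$
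Clearly $V(K)\le1$. Taking $\Gamma=ww^\top/|w|^2$ shows that $V(K)\ge|w|\ge n^{-1/2}$.

**Theorem 3.** Suppose that $\mathbf EY_i=\theta_i$, and fix positive test probabilities $w$.

1. There is a convex method with $n^{O(1)}$ calls such that, for every class $K$, every oracle for $K$, and every target in $K$,
$$\mathbf ER(\hat f)-R^*\le C\,V(K).$$
2. For every class $K$ and every convex method with $T$ calls, there are a slight enlargement $K'$ with $V(K')\le3V(K)$, an oracle for $K'$, and a target in $K'$ such that
$$\mathbf ER(\hat f)-R^*\ge\frac{c\,V(K)}{\sqrt{\log n\,\log(nT)}}.$$

The method comes from the dual of the program that defines $V$. A *certificate* is a triple $(\lambda,N,Z)$, with $\lambda\in(0,\infty)^n$, $N\in\mathbb R^{n\times n}$ and $Z\succeq0$, such that
$$\sum_i\lambda_ix_i^2\le x^\top Nx+x^\top Zx\qquad\text{for all }x\in\mathbb R^n.\tag{8}$$
The matrix $N$ need not be symmetric. The *cost* of a certificate is
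$$J_K(\lambda,N,Z)=\mathbf E\|Ng\|_K^*+\|N\|_{\rm op}+\operatorname{tr}Z+\sum_iw_i^2/\lambda_i.$$

**Lemma 4.** The minimum cost of a certificate is attained and equals $2V(K)$.

The method first finds a certificate of nearly minimal cost, without looking at the labels. It then minimizes $\Psi(Y-f)$ over $f\in K$, for the convex contrast
$$\Psi(v)=\|Nv\|_K^*+v^\top Zv.$$
The first term is the largest correlation between the class and a transformed residual. When $N=I$ and $K$ is the absolute convex hull of a dictionary, it is the residual criterion of the Dantzig selector (Candès and Tao 2007).

*Proof of Theorem 3, part 1.* We first count calls. Add $n^{-2}$ to each $\lambda_i$ in an optimal certificate, and add $n^{-2}I$ to $Z$. This preserves (8) and increases the cost by at most $1/n$. We may therefore search among certificates with
$$\lambda_i\ge n^{-2},\qquad\|N\|_{\rm op}\le3,\qquad\operatorname{tr}Z\le3.$$
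These form a known compact convex set of polynomial diameter, because (8) forces $\lambda_i\le6$.

One call gives a maximizer $f$ of $f\cdot Ng$ over $K$. The matrix $fg^\top$ is an unbiased subgradient of $\mathbf E\|Ng\|_K^*$, with second moment at most $n^2$. The other terms of $J_K$ are known and have polynomially bounded subgradients. Thus $n^{O(1)}$ steps of projected stochastic subgradient descent with averaging (Nemirovski, Juditsky, Lan, and Shapiro 2009) give a certificate with
$$\mathbf EJ_K\le2V(K)+2/n.$$

Next, minimize $\Psi(Y-f)$ over $K$ to accuracy $1/n$ by projected subgradient descent. Each step uses one call for a subgradient and one for a projection. The Lipschitz constant and the diameter are polynomial in $n$, so $n^{O(1)}$ steps suffice. Call the result $\hat f$.

To bound the risk, put $\xi=Y-\theta$, $v=Y-\hat f$ and $x=\hat f-\theta=\xi-v$. Because $x\in2K$, (8) gives
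$$\sum_i\lambda_ix_i^2\le2\|Nx\|_K^*+x^\top Zx\le2\Psi(\xi)+2\Psi(v)\le4\Psi(\xi)+2/n.$$
The certificate is independent of $\xi$. Conditionally on it, (S) gives
$$\mathbf E\Psi(\xi)\le\sqrt{2\pi}\,\mathbf E\|Ng\|_K^*+\operatorname{tr}Z.$$
Finally, $2w_i|x_i|\le w_i^2/\lambda_i+\lambda_ix_i^2$. Summing and using (2), we obtain
$$\mathbf ER(\hat f)-R^*\le C(\mathbf EJ_K+1/n)\le CV(K).\qquad∎$$

*Proof of Theorem 3, part 2.* Let $\Gamma_0$ attain $V(K)$. Write $\Gamma_0=A+A'$, with $A\in\mathcal A(K)$ and $\|A'\|_{\rm tr}\le1$. Take a polar decomposition $A'=MO$, where $M\succeq0$, $\operatorname{tr}M\le1$, and $O$ is orthogonal. Put
$$D=\tfrac12\big(\Gamma_0^{1/2}B+M^{1/2}B\big)\subseteq B,\qquad\Gamma=\Gamma_0/(4L).$$
Then $\Gamma^{1/2}B\subseteq D$. By Lemma 1,
$$\mathbf E\|\Gamma_0g\|_{K+D}\le\mathbf E\|Ag\|_K+2\,\mathbf E|M^{1/2}Og|\le L+2\le4L,$$
so (4) holds.

Let $(\lambda,N,Z)$ be an optimal certificate for $K$, with cost $J=2V(K)$. Apply Lemma 2 with $W=N^\top$. Because $V(K)\ge n^{-1/2}$, inequality (6) gives the stated lower bound for $K'=K_\theta$.

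It remains to bound $V(K')$. By Lemma 1, part 2,
$$\|N^\top\Gamma_0\|_{\rm tr}\le\mathbf E\|Ng\|_K^*+\|N\|_{\rm op}\le J.$$
It follows that
$$\|\Gamma_0^{1/2}N\|_F^2=\operatorname{tr}(N^\top\Gamma_0N)\le\|N^\top\Gamma_0\|_{\rm tr}\|N\|_{\rm op}\le J^2.$$
Also, $\|M^{1/2}N\|_F\le\|N\|_{\rm op}\le J$. Hence $\mathbf E\|Ng\|_D^*\le J$, and
$$\mathbf E|\theta\cdot Ng|\le|N^\top\theta|\le\|N^\top\Gamma^{1/2}\|_F\le J.$$
Because $K'\subseteq K+D+[-\theta,\theta]$, the same certificate costs at most $3J$ for $K'$. Lemma 4 now gives $V(K')\le3V(K)$. ∎

### 4.3 Examples

Both examples use the quadratic loss and uniform test probabilities.

*Example 1 (A gap from the minimax risk).* Let $K=[-a,a]^n$, with $1/n\le a\le1$. We have
$$\sqrt{2/\pi}\,\min\{na,r\sqrt n\}\le\omega_K(r)\le na,$$
so $r(K)^2/n$ is of order $a$. The map $f(g)=a\operatorname{sign}(g)$ shows that $\sqrt{2/\pi}\,aI\in\mathcal A(K)$, and hence $V(K)\ge c\sqrt a$. The certificate with $\lambda_i=1/(n\sqrt a)$, $N=\lambda_1I$ and $Z=0$ shows that $V(K)\le C\sqrt a$.

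In contrast, (3) gives excess $\phi$-risk $O(a^2+(\log n)/n)$ on every slight enlargement. Take $a=n^{-1/2}$ and ignore logarithms. Convex methods then have excess $\phi$-risk $n^{-1/2}$ and excess risk $n^{-1/4}$, whereas full knowledge of the enlarged class gives $n^{-1}$ and $n^{-1/2}$.

*Example 2 (A gap from empirical minimization).* Split the design into three blocks of sizes $m,k,k$, with $m$ of order $\sqrt n$. Put $\tau^2=m/(100k)$. Let $\theta=(0,\tau,\tau)$ and $e=(0,2\tau,-\tau)$ be constant on the blocks, and define
$$K=\{a\theta+be+(u,0,0):\ |a|\le1-\nu,\ |b|\le\nu,\ u\in[-\nu,\nu]^m,\ 0\le\nu\le1\}.$$

Let $\theta$ be the target. Let $y_2,y_3$ be the mean labels on the last two blocks, divided by $\tau$. Both tend to 1 in probability. After optimizing over $u$ and rescaling, least squares minimizes
$$100(1-\nu)^2+(a+2b-y_2)^2+(a-b-y_3)^2.$$
At $(\nu,a,b)=(1,0,1/5)$, the value tends to $1.8$. So, with probability tending to one, the minimizer has $|a|\le1-\nu\le0.14$ and $b=(2y_2-y_3-a)/5$. Its value on the third block is
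$$\tau(a-b)=\tau\big((6a-1)/5+o_P(1)\big),$$
which is negative with probability tending to one. That entire block is then misclassified, so the expected excess risk is at least $cn^{-1/4}$.

To bound $V(K)$, take $\lambda_i=1/n$ on the first block and $\lambda_i=n^{-1/2}$ elsewhere, and put $\Lambda=\operatorname{diag}(\lambda)$. Let $P$ project orthogonally onto the vectors that are constant on each of the last two blocks. Then $P$ commutes with $\Lambda$, and its range contains $K$. The certificate with $N=\Lambda(I-P)$ and $Z=\Lambda P$ costs at most $2m/n+4n^{-1/2}$. The method of Theorem 3 therefore has excess risk $O(n^{-1/2})$ for every target in $K$.

## 5. CONCLUSIONS

Local complexities were introduced to bound the risk of one estimator. Theorem 1 shows that they also describe the limits of convex optimization as a whole. For every bounded symmetric convex class on a fixed design, they give the locally optimal excess $\phi$-risk of convex methods, up to logarithmic factors. Theorem 2 shows that the $\psi$-transform then gives the right classification rate on the least favorable design. For the identity link, Theorem 3 gives the right rate on each design, and Example 2 shows that attaining it can require a contrast adapted to the class.

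The results have definite limits. The lower bounds count oracle calls and are local, so they do not exclude a better algorithm that exploits an explicit description of one particular class. The $K$-convexity argument needs symmetry. The upper bound of Theorem 3 needs the identity link. Finally, our priors are not designed to satisfy the low-noise conditions studied by BJM and by Audibert and Tsybakov (2007). We do not know an analog of $V(K)$ for each design under those conditions.

## APPENDIX: PROOFS

### Proof of Lemma 1

The $K$-valued functions form a convex, weakly compact subset of the Gaussian $L_2$ space, and $\mathcal A(K)$ is its image under a continuous linear map. Also, $\langle N,\mathbf Ef(g)g^\top\rangle=\mathbf E[f(g)\cdot Ng]$. Maximizing pointwise proves part 1.

For part 2, part 1 and (G) give, for every $N$,
$$\langle N,AU\rangle=\langle NU^\top,A\rangle\le\mathbf E\|NU^\top g\|_K^*\le\mathbf E\|Ng\|_K^*.$$
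Thus $AU\in\mathcal A(K)$, by separation. Maximizing the left side over $U$ gives the bound on the trace norm.

Part 3 follows from Pisier's inequality (Pisier 1989, thm. 2.5, combined with John's theorem). It states that, for any normed space of dimension $d$ and any square-integrable map $f$ from Gaussian space into it,
$$\mathbf E\Big\|\sum_jg_j\,\mathbf E[f(g)g_j]\Big\|^2\le C\log^2(d+1)\,\mathbf E\|f(g)\|^2.$$
Apply this on the linear span of $K$, with norm $\|\cdot\|_K$. ∎

### Proof of Lemma 2

Set
$$s^2=\frac1{256\log(nT)},\qquad\delta=\exp\Big(-\frac1{32s^2}\Big)=(nT)^{-8}.$$
Note that $s\le1/16$.

*Step 1: The prior.* Draw $\theta\sim N(0,s^2\Gamma)$, and let
$$H=\{\theta:\ \max_i|\theta_i|\le1/4,\ \ |W\theta|\le\|W\Gamma^{1/2}\|_F\}.$$
The first condition fails with probability at most $2n\delta$. As a function of a standard Gaussian vector, $|W\theta|$ has mean and Lipschitz constant at most $s\|W\Gamma^{1/2}\|_F$. By Gaussian concentration, the second condition fails with probability at most $\exp(-1/(8s^2))\le\delta$.

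Let $z=\theta+sg$, with $g$ independent of $\theta$. The posterior law of $\theta$ given $z$ is $N(\mu,\Sigma)$, where
$$\mu=\Gamma(I+\Gamma)^{-1}z,\qquad\Sigma=s^2\Gamma(I+\Gamma)^{-1},\qquad\operatorname{Cov}\mu=s^2\Gamma^2(I+\Gamma)^{-1}.$$
Because $\Gamma\preceq I$,
$$\tfrac12s^2\Gamma\preceq\Sigma\preceq s^2\Gamma,\qquad\operatorname{Cov}\mu\preceq\Sigma,\qquad\operatorname{Cov}\mu\preceq s^2\Gamma^2.\tag{A.1}$$
By (G) and (4), $\mathbf E\|\mu\|_{K+D}\le s$. Hence the event
$$G=\{\mu\in\tfrac12(K+D)\}$$
has probability at least $1-2s\ge7/8$. This event depends only on $z$.

*Step 2: Simulating the labels.* We use the complex-noise device of Stefanski (1989). Both links are analytic and bounded in modulus by 1 on the complex disk of radius $1/2$. For real $y$, and $\gamma$ standard normal, define
$$\tilde\sigma(y)=\operatorname{Re}\mathbf E\big[\sigma(y+\mathrm is\gamma)\,\mathbb 1[|y+\mathrm is\gamma|\le1/2]\big]\in[-1,1].$$
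Given $z$, generate independent signs $\tilde Y_i$ with means $\tilde\sigma(z_i)$. These signs are also independent given $\theta$.

Suppose that $|\theta_i|\le1/4$. The variable $\zeta=s(g_i+\mathrm i\gamma)$ is rotation invariant, and $\Pr(|\zeta|>1/4)=\delta$. The mean value property gives
$$\mathbf E\big[\sigma(\theta_i+\zeta)\,\mathbb 1[|\zeta|\le1/4]\mid\theta\big]=(1-\delta)\sigma(\theta_i).$$
Therefore $|\mathbf E[\tilde Y_i\mid\theta]-\sigma(\theta_i)|\le2\delta$. For $\theta\in H$, we can thus couple $\tilde Y$ with true labels $Y$ so that they differ with probability at most $n\delta$.

*Step 3: Simulating the oracle.* Fix an oracle for $K_\circ=(K+D)\cap Q$. For $K_\theta$, use the oracle that gives the same answer whenever that answer is a minimizer over $K_\theta$, and gives any minimizer otherwise.

Run the method on $\tilde Y$ with the oracle for $K_\circ$, and let $\tilde f$ be its output. The entire run is determined by $z$ and by randomness independent of $(\theta,z)$. Conditionally on these variables, $\theta$ still has law $N(\mu,\Sigma)$.

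Consider a query $\Phi$ in this run, with answer $f$. By first-order optimality, there is a vector $t$ with $-t\in\partial\Phi(f)$ and $t\cdot f=\|t\|_{K_\circ}^*$. Suppose that
$$|t\cdot\theta|\le\|t\|_{K_\circ}^*.\tag{A.2}$$
Then every $f'\in K_\theta$ has $\Phi(f')\ge\Phi(f)-t\cdot(f'-f)\ge\Phi(f)$, so the two oracles give the same answer.

The support function of $(K+D)\cap Q$ is an attained infimal convolution, because $0$ lies in the relative interior of both sets (Rockafellar 1970, cor. 16.4.1). So there is a decomposition $t=t'+t''$, depending only on $t$, with
$$\|t\|_{K_\circ}^*=\|t'\|_{K+D}^*+\sum_i|t_i''|.$$
Conditionally, $t'\cdot(\theta-\mu)$ is centered Gaussian, with standard deviation at most $s|\Gamma^{1/2}t'|\le s\|t'\|_D^*$. Its modulus exceeds $\frac12\|t'\|_D^*$ with probability at most $2\delta$. If it does not, and if $G$ occurs and $\theta\in H$, then
$$|t\cdot\theta|\le\tfrac12\|t'\|_{K+D}^*+\tfrac12\|t'\|_D^*+\sum_i|t_i''|\le\|t\|_{K_\circ}^*.$$
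This is (A.2).

Take a union bound over the $T$ queries and the failure events of Steps 1 and 2. We obtain an event $E$ of probability at most $(3n+1+2T)\delta\le6(nT)^{-7}$ with the following property. On $G\setminus E$, we have $\theta\in H$, and the real run, on $Y$ with the oracle for $K_\theta$, outputs $\tilde f$.

*Step 4: The Bayes risk.* Clip $\tilde f$ to $Q$, which preserves its signs and does not increase its $\phi$-risk. Put
$$\ell_2=\frac1n\sum_i(\tilde f_i-\theta_i)^2,\qquad\ell_1=\sum_iw_i|\theta_i|\,\mathbb 1[\operatorname{sign}\tilde f_i\ne\operatorname{sign}\theta_i].$$
Conditioning as in Step 3, and using (A.1), we get
$$\mathbf E[\ell_2\mathbb 1_G]\ge\Pr(G)\operatorname{tr}\Sigma/n\ge cs^2\operatorname{tr}\Gamma/n.$$

If $|\mu_i|\le2\sqrt{\Sigma_{ii}}$, then the positive and negative parts of $\theta_i$ both have conditional mean at least $c\sqrt{\Sigma_{ii}}$. By (A.1) and Chebyshev's inequality, this event has probability at least $3/4$. Its intersection with $G$ therefore has probability at least $5/8$, and
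$$\mathbf E[\ell_1\mathbb 1_G]\ge cs\sum_iw_i\sqrt{\Gamma_{ii}}.$$

Both $\ell_1$ and $\ell_2$ have second moments bounded by an absolute constant. By the Cauchy–Schwarz inequality, removing $E$ reduces either expectation by at most $C(nT)^{-3}$. On $G\setminus E$, (1) and (2) show that the real run has excess $\phi$-risk at least $c\ell_2$ and excess risk at least $c\ell_1$.

Thus the prior integrals over $H$ of the two expected excess risks are at least the right sides of (5) and (6). Each inequality consequently holds for some $\theta\in H$. ∎

*Remark (Independent sampling).* Suppose instead that the method receives $n$ independent pairs, with the covariate uniform on the design. Then Lemma 2, and hence all three lower bounds, hold with $\log^2(nT)$ in place of $\log(nT)$.

To see this, take $k=\lceil C\log(nT)\rceil$. Some index is drawn more than $k$ times with probability at most $n/k!\le\delta$. Use the prior $N(0,s^2\Gamma/k)$ and $k$ conditionally independent observations $\theta+sg^{(j)}$. Simulate the $j$th label at each index from the $j$th observation, as in Step 2. The average of these observations is sufficient for $\theta$, so the other steps apply with $s/\sqrt k$ in place of $s$.

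### Proof of Lemma 3

For part 1, put $r=r(K)$. If $r=1$, take $\Gamma_0=\mathbf 1\mathbf 1^\top/n$.

Otherwise, let $f(g)$ maximize $f\cdot g$ over $K\cap rB$, and put $A=\mathbf Ef(g)g^\top$. Then $\operatorname{tr}A=\omega_K(r)=r^2$. Lemma 1, applied to the class $K\cap rB$, gives $\|A\|_{\rm tr}\le r^2$. Bessel's inequality gives $\|A\|_F^2\le\mathbf E|f(g)|^2\le r^2$. The singular value decomposition $A=\sum_ja_ju_jv_j^\top$ therefore has
$$\sum_ja_j=r^2,\qquad\sum_ja_j^2\le r^2.$$
Put $\Gamma_0=\sum_j\min\{a_j,1\}u_ju_j^\top$. This has the form $AU$ with $\|U\|_{\rm op}\le1$, so it belongs to $\mathcal A(K)$. The bounds on its trace follow from $a-a^2/4\le\min\{a,1\}\le a$.

For part 2, only the last condition of (4) needs checking. If $\Gamma_0\in\mathcal A(K)$, it follows from Lemma 1, part 3. If $\Gamma_0=\mathbf 1\mathbf 1^\top/n$, then $\|\Gamma_0g\|_D$ is the modulus of a standard normal variable, whose mean is less than 1.

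Finally, any $x\in K_\theta\cap3rB$ can be written as $x=f+d+a\theta$, with $f\in K$, $d\in D$ and $|a|\le1$. Then $|f|\le3r+1+r\le5r$. Hence
$$\omega_{K_\theta}(3r)\le\omega_K(5r)+\sqrt{\operatorname{tr}\Gamma_0}+|\theta|\le5r^2+2r\le(3r)^2.\qquad∎$$

### Proof of Lemma 4

A bound on the cost bounds $N$, $Z$ and each $1/\lambda_i$, and then (8) bounds $\lambda$. So the minimum is attained.

Condition (8) is the semidefinite constraint $\operatorname{diag}(\lambda)\preceq(N+N^\top)/2+Z$. It holds strictly when $Z$ is a large multiple of $I$, so Slater's theorem gives strong duality. For a symmetric multiplier $\Gamma\succeq0$, the Lagrangian is
$$\big(\mathbf E\|Ng\|_K^*+\|N\|_{\rm op}-\langle N,\Gamma\rangle\big)+\langle Z,I-\Gamma\rangle+\sum_i\big(w_i^2/\lambda_i+\lambda_i\Gamma_{ii}\big).$$

By Lemma 1, $\mathbf E\|Ng\|_K^*+\|N\|_{\rm op}$ is the support function of the sum of $\mathcal A(K)$ and the unit ball of the trace norm. The infimum of the first term over $N$ is therefore 0 if $\Gamma$ belongs to this sum, and $-\infty$ otherwise. The infimum of the second term over $Z\succeq0$ is 0 if $\Gamma\preceq I$, and $-\infty$ otherwise. The infimum of the third term is $2\sum_iw_i\sqrt{\Gamma_{ii}}$. The dual value is thus $2V(K)$. ∎

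## REFERENCES

Audibert, J.-Y., and Tsybakov, A. B. (2007), "Fast Learning Rates for Plug-in Classifiers," *The Annals of Statistics*, 35, 608–633.

Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005), "Local Rademacher Complexities," *The Annals of Statistics*, 33, 1497–1537.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006), "Convexity, Classification, and Risk Bounds," *Journal of the American Statistical Association*, 101, 138–156.

Bartlett, P. L., and Mendelson, S. (2006), "Empirical Minimization," *Probability Theory and Related Fields*, 135, 311–334.

Bellec, P. C. (2017), "Optimistic Lower Bounds for Convex Regularized Least-Squares," arXiv:1703.01332.

Birgé, L., and Massart, P. (1993), "Rates of Convergence for Minimum Contrast Estimators," *Probability Theory and Related Fields*, 97, 113–150.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. (2001), "Deterministic and Randomized Polynomial-Time Approximation of Radii," *Mathematika*, 48, 63–105.

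Candès, E., and Tao, T. (2007), "The Dantzig Selector: Statistical Estimation When $p$ Is Much Larger Than $n$," *The Annals of Statistics*, 35, 2313–2351.

Celentano, M., and Montanari, A. (2022), "Fundamental Barriers to High-Dimensional Regression With Convex Penalties," *The Annals of Statistics*, 50, 170–196.

Chandrasekaran, V., and Jordan, M. I. (2013), "Computational and Statistical Tradeoffs via Convex Relaxation," *Proceedings of the National Academy of Sciences*, 110, E1181–E1190.

Chatterjee, S. (2014), "A New Perspective on Least Squares Under Convex Constraint," *The Annals of Statistics*, 42, 2340–2381.

Donoho, D. L., Liu, R. C., and MacGibbon, B. (1990), "Minimax Risk Over Hyperrectangles, and Implications," *The Annals of Statistics*, 18, 1416–1437.

Figiel, T., and Tomczak-Jaegermann, N. (1979), "Projections Onto Hilbertian Subspaces of Banach Spaces," *Israel Journal of Mathematics*, 33, 155–171.

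Hanneke, S., and Yang, L. (2019), "Surrogate Losses in Passive and Active Learning," *Electronic Journal of Statistics*, 13, 4646–4708.

Juditsky, A., and Nemirovski, A. (2018), "Near-Optimality of Linear Recovery From Indirect Observations," *Mathematical Statistics and Learning*, 1, 171–225.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer-Verlag.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009), "Robust Stochastic Approximation Approach to Stochastic Programming," *SIAM Journal on Optimization*, 19, 1574–1609.

Neykov, M. (2025), "Polynomial-Time Near-Optimal Estimation Over Certain Type-2 Convex Bodies," arXiv:2512.22714.

Pisier, G. (1989), *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge, U.K.: Cambridge University Press.

Rockafellar, R. T. (1970), *Convex Analysis*, Princeton, NJ: Princeton University Press.

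Stefanski, L. A. (1989), "Unbiased Estimation of a Nonlinear Function of a Normal Mean With Application to Measurement Error Models," *Communications in Statistics—Theory and Methods*, 18, 4335–4358.

Yang, Y., and Barron, A. (1999), "Information-Theoretic Determination of Minimax Rates of Convergence," *The Annals of Statistics*, 27, 1564–1599.

Zhang, T. (2004), "Statistical Behavior and Consistency of Classification Methods Based on Convex Risk Minimization," *The Annals of Statistics*, 32, 56–85.
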